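# HOW MANY PULLINGS DOES A NETWORK WITH RESOURCE WINDOWS NEED?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Desrochers' algorithm for the shortest path problem with resource constraints proceeds by pullings, each of which updates the labels of one node. We study the least number of pullings that solves the problem from scratch, for nonnegative integer consumptions with no circuit of zero consumption. Suppose that resources may be wasted and that the windows prevent every path from repeating a node. For n nodes, the worst case is n^{3/2} up to logarithmic factors with one resource, and Θ(n²) with two or more. If a path can visit a node up to k times, these quantities become n^{3/2}k^{1/2} + nk, up to logarithmic factors in nk, and Θ(n²k). The bounds do not depend on the widths of the windows. The main tool is a decomposition of any one-resource network into networks with aligned windows, in which each node occurs O(√(nk)) times.

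## RÉSUMÉ

Nous étudions le nombre minimal de traitements de nœuds nécessaires à l'algorithme de Desrochers sans information initiale, pour des consommations entières non négatives, sans circuit de consommation nulle et avec gaspillage permis. Pour n nœuds, chacun visité au plus k fois par un chemin réalisable, le pire cas est n^{3/2}k^{1/2} + nk avec une ressource, à des facteurs logarithmiques en nk près. Il est Θ(n²k) à partir de deux ressources.

---

In every test reported by Desrochers [DESR 86], the algorithm makes essentially one pulling per node, although the number of states reaches several million. On an acyclic network, a topological order achieves this. In routing, however, the network often has circuits, and it is the windows that stop a path from going around them. We ask whether a few pullings per node are then still enough, provided that their order is well chosen. A good order is worth finding, because it can be reused at every iteration of a column generation method.

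## 1. THE PROBLEM

Let G = (N,A) be a network with n nodes and no loops. The source has no entering arc and its label is known from the start, so we leave it out of N. Each arc has a cost c_ij and a consumption vector d_ij ∈ ℕ^L. Each node has integer windows [a_j^ℓ, b_j^ℓ], ℓ = 1,…,L. **We assume throughout that no circuit has consumption zero in all resources.**

A *state* is a pair (j,T), where T is an integer vector in the windows of j. The number of states is V. There is a *move* (i,T) → (j,T′) when

(i,j) ∈ A and T + d_ij ≤ T′. (1)

Wastage is thus permitted. The model without wastage, which has equality in (1), is used only where we say so.

A *feasible path* is the sequence of nodes met by a sequence of moves. It may begin at any node, consist of a single node, or repeat nodes. Let μ_j be the largest number of occurrences of j in a feasible path, and let M = Σ_j μ_j.

Without prior information, the algorithm of [DESR 86] initializes the dual function F_j of every node j ∈ N to −∞. A *pulling* at j performs the update

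F_j(T′) ← min { F_i(T) + c_ij : (i,T) → (j,T′) }, (2)

where i may be the source. We apply (2) to all the states of j. Exploring a smaller zone cannot reduce the number of pullings.

By induction, each value F_j(T) is either −∞ or exact (possibly +∞). In the second case we call the state *settled*. The unsettled states form the zone of uncertainty. After a pulling at j, a state of j is settled if and only if all its predecessor states were settled beforehand.

**Definition 1.** A sequence of nodes is a *complete order* if pulling its nodes in turn settles every state. The least length of a complete order is π(G).

Let λ(x) = log(4x) · log log(4x), with logarithms in base 2. The table gives our bounds, up to constant factors, on the largest value of π(G) over networks with at most n nodes and μ_j ≤ k for all j. They hold for all sufficiently large n and all k ≥ 1.

| Model | Lower bound | Upper bound |
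|---|---|---|
| Same windows [0,b^ℓ] at all nodes, L fixed | nk log n | nk λ(nk) |
| One resource | n^{3/2}k^{1/2} + nk log n | (n^{3/2}k^{1/2} + nk) λ(nk) |
| Two or more resources | n²k | n²k |
| One resource, no wastage | n^{3/2}k | n²k |

The second and third rows are the main results. The last row is not tight. We count pullings and not running time, since the work in one pulling depends on the number of labels.

## 2. LITERATURE REVIEW

We know of no earlier study of π(G). Three lines of work are close to it.

**Buckets**

Pulling is due to Desrochers and Soumis [DESR 88]. The generalized buckets of [DESR 86] bound the number of pullings at a node by roughly its window width divided by the least consumption of an entering arc. This ratio is unbounded even for fixed n and k.

Sadykov, Uchoa and Pessoa [SADY 21] organize labels in a graph of buckets. Petersen and Spoorendonk [PETE 25] pull over an acyclic graph of buckets. Our lower bounds apply to every scheme in which a bucket holds states of one node and is treated once, after all the buckets that contain their predecessors.

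**Fixed orders and path covers**

Without windows, fixed relaxation orders for the Ford–Bellman algorithm are supersequences of the elementary paths. Eppstein [EPPS 23] and Hu and Kozma [HU 24] use this fact to show that round robin cannot be improved by more than a constant factor on complete networks. Theorem 1 is the same observation for pullings. In our setting, round robin gives the bound n²k.

The closest result is that of Haeupler, Jiang and Saranurak [HAEU 25]. They cover all paths of length at most d by a network of linear size, made of copies of the nodes, whose strong components have diameter O(d log⁶ n). For a common window and k = 1, this already yields a nearly linear bound on π(G). We show that no such bound survives when the windows vary between nodes, and we find the exponents that replace it.

**Cutting circuits**

We use one external result, due to Seymour [SEYM 95]. Its algorithmic form is due to Even, Naor, Schieber and Sudan [EVEN 98].

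> **Rounding theorem.** Suppose that the vertices of a digraph have nonnegative weights of total at most W, where W ≥ 1, and that every circuit has weight at least 1. Then some set of O(Wλ(W)) vertices meets every circuit, and such a set can be found in polynomial time.

Three other ideas have antecedents. Woven grids and a reduction to feedback vertex sets both appear in the problem of cutting cyclic overlaps among rods in space [CHAZ 92, ARON 08]. Ranking an event by the sizes of its past and future, as in Section 5, resembles Geroch's time function [GERO 70].

## 3. THE PRINCIPLES OF COMPLETE ORDERS

**Theorem 1.** With or without wastage, an order is complete if and only if it contains every feasible path as a subsequence. Consequently M ≤ π(G) ≤ nM.

**Proof.** We show by induction on the length of an order w that a state s is settled after w if and only if w contains the path of every sequence of moves ending at s. For the empty order, both statements are false.

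Append a node j to w. For a state at another node, neither statement changes. A state s of j is now settled exactly when all its predecessors were settled after w. By induction, this means that w contains all paths ending at those predecessors. Equivalently, wj contains all paths ending at s.

It follows that a complete order contains j at least μ_j times. A feasible path has at most M nodes, so M repetitions of a list of N form a complete order. Q.E.D.

Completeness therefore does not depend on the costs. Moreover, π(G) is the least number of nodes in an acyclic network, made of copies of nodes and arcs of G, that contains a copy of every feasible path. In one direction, make one copy for each position of a complete order. In the other, take a topological order.

**The case of one resource**

When L = 1, we call the resource time. A *wait* is a step from (j,t) to (j,t+1). We write s ≼ s′ if s′ can be reached from s by waits and moves, and s ⇒ s′ if this can be done using at least one move. Since no circuit has duration zero, ≼ is a partial order, and we write ≺ for its strict form. Waits can be absorbed into moves, so they create no new feasible paths.

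For a_j ≤ t < b_j, the *slot* ⟨j,t⟩ is the boundary between (j,t) and (j,t+1). A *back step* across it goes from (j,t+1) to (j,t). A *tour* is a closed sequence of waits, moves and back steps that contains at least one move.

**Definition 2.** The *conflict digraph* D has the slots as vertices. Its arcs are ⟨j,t⟩ → ⟨j,t−1⟩, and ⟨i,t⟩ → ⟨j,t′⟩ whenever (i,t) ⇒ (j,t′+1). Let τ(D) be the least number of vertices meeting all its circuits, loops included.

Every circuit of D uses an arc of the second kind. It therefore expands into a tour with one back step for each of its vertices.

**Theorem 2.** For one resource, π(G) = n + τ(D).

**Proof.** Let X be a set of slots. Say that a tour *avoids* X if none of its back steps crosses a slot of X.

1) *D − X has a circuit if and only if some tour avoids X.* One direction was just noted. For the other, take a shortest tour avoiding X. It has a back step, because ≼ is a partial order. No back step is immediately followed by a wait, since the two could be deleted. Successive back steps are thus either adjacent or separated by a forward sequence that begins with a move. In both cases their slots are joined by an arc of D, so D − X has a circuit.

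2) Suppose that no tour avoids X. The slots of X divide the windows into n + |X| pieces. Join one piece to another when a wait or a move leads from the first to the second. A circuit of pieces must use a move. It could be completed into a tour avoiding X by waits and back steps inside the pieces. The pieces therefore have a topological order, and the corresponding sequence of nodes contains every feasible path. Hence π(G) ≤ n + τ(D).

3) Given a complete order w, let σ(s) be the position of the pulling that settles s. It increases strictly along moves. It does not decrease along waits, because each predecessor of (j,t) is a predecessor of (j,t+1). Let X be the set of slots across which σ changes. Then n + |X| ≤ |w|. No tour avoids X, since σ would increase strictly around it. Hence n + τ(D) ≤ π(G). Q.E.D.

With unit durations and windows [0,1], D is a copy of G, so computing π(G) is NP-hard. On the other hand, the rounding theorem gives, for one resource, a complete order within a factor O(λ(π(G))) of the shortest, in time polynomial in V.

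## 4. ALIGNED WINDOWS

**Definition 3.** A one-resource network is *aligned* if every arc (i,j) satisfies

a_j ≤ a_i + d_ij and b_j ≤ b_i + d_ij. (3)

**Theorem 3.** An aligned network satisfies π(G) = O(Mλ(M)).

**Proof.** Let g_j ≥ 1 be the least duration of a closed walk through j, with g_j = ∞ if there is none. Give each slot of j the weight 1/g_j.

1) *Every circuit of D has weight at least 1.* A circuit with q vertices expands into a tour with q back steps. The tour returns to its starting time, so the arcs of its moves have total duration at most q. These arcs form a closed walk through every node j at which a back step occurs. Thus g_j ≤ q for all such j, and each of the q slots weighs at least 1/q.

2) *The total weight is at most M.* Suppose g_j < ∞. Start at (j,a_j) and go ⌊(b_j − a_j)/g_j⌋ times around a shortest closed walk without waiting. Say that a node i is reached at time t.

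Adding the first inequalities of (3) along the part already travelled gives a_i ≤ t. The remaining part has duration at most b_j − t. Adding the second inequalities along it gives b_j ≤ b_i + b_j − t, that is, t ≤ b_i. The walk is therefore feasible, and

μ_j > (b_j − a_j)/g_j.

The right side is the total weight of the slots of j.

The rounding theorem and Theorem 2 complete the proof. Q.E.D.

**Corollary 1.** If there are L resources and all nodes have the same windows [0,b^ℓ], with b^ℓ ≥ 1, then π(G) = O(LM λ(LM)).

**Proof.** Put H = ∏_ℓ b^ℓ. Let G′ have the single consumption d′_ij = Σ_ℓ H d_ij^ℓ / b^ℓ and the common window [0,LH]. It is aligned, and every feasible path of G is feasible in G′.

Conversely, a walk of d′-duration at most H is feasible in G. Hence μ_j > H/g′_j, while μ′_j ≤ 1 + LH/g′_j. As these are integers, μ′_j ≤ Lμ_j. Apply Theorem 3 to G′. Q.E.D.

## 5. DIVISION OF THE STATES INTO LEVELS

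Let G have one resource and arbitrary windows. Cutting the time axis at all the window limits gives aligned networks, but a node may occur in Ω(n) of them. We replace time by another increasing function of the states, one that takes few values at each node.

Let Z be the set of *end states* (j,a_j) and (j,b_j), so that |Z| ≤ 2n. For z ∈ Z, put

Φ(z) = |{y ∈ Z : y ≼ z}| + |{y ∈ Z : z ⋠ y}|.

Then 1 ≤ Φ(z) < 4n. For z ≺ z′ in Z,

Φ(z′) − Φ(z) = |{y ∈ Z : y ≼ z′, y ⋠ z}| + |{y ∈ Z : z ≼ y, z′ ⋠ y}|. (4)

The first set contains z′ and the second contains z, so the difference is at least 2.

For a state s ∉ Z, put

lo(s) = max {Φ(z) : z ∈ Z, z ≺ s}, hi(s) = min {Φ(z) : z ∈ Z, s ≺ z}.

Both exist, since s lies between the end states of its own node. By (4), hi(s) − lo(s) ≥ 2.

**Definition 4.** The *level* of z ∈ Z is ρ(z) = Φ(z). The level ρ(s) of s ∉ Z is the integer strictly between lo(s) and hi(s) that is divisible by the highest power of 2.

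This is the rule by which an interval tree stores an interval. The integer is unique, because an even multiple of 2^e lies between any two odd multiples of 2^e.

**Lemma 1.** If s ≺ s′, then ρ(s) ≤ ρ(s′). The inequality is strict if either state belongs to Z.

**Proof.** The second assertion follows from (4) and the definitions of lo and hi. If neither state is in Z, then lo(s) ≤ lo(s′) and hi(s) ≤ hi(s′). If ρ(s′) < ρ(s), then

lo(s) ≤ lo(s′) < ρ(s′) < ρ(s) < hi(s) ≤ hi(s′).

Both integers then lie in both intervals, which contradicts uniqueness. Q.E.D.

The states of node j at level r thus form an interval [α_j, β_j], if there are any. Let G_r be the network of the nodes present at level r, with these intervals as windows, and with the arcs (i,j) ∈ A for which α_i + d_ij ≤ β_j.

**Theorem 4.** For every one-resource network G:

1) each G_r is aligned;
2) complete orders of the G_r, concatenated by increasing r, form a complete order of G;
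3) node j occurs in at most 20√(nμ_j) of the networks G_r.

**Proof.**

1) Let (i,j) be an arc of G_r. Then (i,α_i) ≺ (j,β_j), and both states have level r. Every state in either interval is therefore comparable with a different state of level r. By Lemma 1, neither interval contains an end state. In particular, the states (j,α_j − 1) and (i,β_i + 1) exist. Their levels are respectively below and above r.

If α_j > α_i + d_ij, there is a move (i,α_i) → (j,α_j − 1). If β_j > β_i + d_ij, there is a move (i,β_i + 1) → (j,β_j). Either move would lower the level, contrary to Lemma 1.

2) Levels do not decrease along a sequence of moves, and the part of the sequence at level r is a feasible path of G_r. Apply Theorem 1.

3) Fix j and an integer e ≥ 0. Consider the levels that are odd multiples of 2^e and are taken by states of j outside Z. Choose one such state for each of these levels, and let K_e be the number chosen. Since levels lie between 1 and 4n,

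K_e ≤ 4n / 2^e. (5)

*A family without returns.* Let s_1 ≺ … ≺ s_K be chosen states no two of which are related by ⇒. We claim that K ≤ 5·2^e.

Take end states z_u ≺ s_u ≺ z′_u attaining lo(s_u) and hi(s_u). The integers ρ(s_u) ± 2^e are multiples of 2^{e+1}, so they are not strictly between lo(s_u) and hi(s_u). Hence

ρ(s_u) − 2^e ≤ Φ(z_u) < ρ(s_u) < Φ(z′_u) ≤ ρ(s_u) + 2^e. (6)

The levels ρ(s_u) are at least 2^{e+1} apart, so the states z_u are distinct.

Consider a pair u < v. There are two cases.

- *z_u ⋠ z_v.* We have z_u ≺ s_u ≺ s_v ≺ z′_v. So z_u belongs to the first set of (4) for the pair (z_v, z′_v).
- *z_u ≼ z_v.* Here we use z′_u ⋠ z_v. Indeed, otherwise s_u ≺ z′_u ≺ s_v. Waiting from s_u to s_v meets no end state, so this would give s_u ⇒ s_v. Thus z_v belongs to the second set of (4) for the pair (z_u, z′_u).

Different pairs (u,v) give different contributions. By (4) and (6),

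K(K−1)/2 ≤ Σ_u (Φ(z′_u) − Φ(z_u)) ≤ K·2^{e+1}.

Therefore K ≤ 2^{e+2} + 1 ≤ 5·2^e, as claimed.

*All the chosen states.* A chain of q states of j for the relation ⇒ gives a feasible path with at least q visits to j, so q ≤ μ_j. Classify the chosen states by the length of the longest chain of chosen states ending at them. There are at most μ_j classes, and the claim applies to each. Thus

K_e ≤ 5μ_j 2^e. (7)

The bounds (5) and (7) are geometric in e, and their product is 20nμ_j. Using the smaller one for each e gives

Σ_e K_e ≤ 4√(20nμ_j) < 18√(nμ_j).

The end states of j add at most two levels. Q.E.D.

## 6. THE ALGORITHM

The following procedure constructs a complete order for a one-resource network.

**Step 1. Calculation of the levels.** Compute the order ≼, then Φ, lo, hi and ρ.

**Step 2. Construction of the aligned networks.** Form each nonempty G_r and its conflict digraph.

**Step 3. Division of the windows.** Apply the rounding theorem to each conflict digraph, with the weights of Theorem 3. Cut the windows of G_r at the slots obtained.

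**Step 4. Construction of the order.** Take the levels in increasing order. For each, list the nodes of its pieces in a topological order.

**Theorem 5.** For one resource with wastage, this procedure runs in time polynomial in V and returns a complete order of length

O( λ(M) Σ_j (μ_j + √(nμ_j)) ).

In particular, if no feasible path repeats a node, then π(G) = O(n^{3/2} log n log log n).

**Proof.** Each step is polynomial in V, and completeness follows from Theorems 2 and 4.

For each level at which j occurs, take a path of G_r from j to j with μ_j(G_r) visits to j. These paths can be joined by waiting at j. Summing over these levels,

Σ_r (μ_j(G_r) − 1) ≤ μ_j − 1.

Part 3 of Theorem 4 now gives

Σ_r M(G_r) ≤ Σ_j (μ_j + 20√(nμ_j)).

Also M(G_r) ≤ M, since the feasible paths of G_r are feasible in G. Add the bounds of Theorem 3 over r. Q.E.D.

The order remains complete when further resources are added, since they only remove feasible paths. Theorem 5 therefore applies to any number of resources, provided that one of them has no circuit of zero consumption and the μ_j are computed from that resource alone.

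## 7. LOWER BOUNDS

**A lemma on grids**

Take row letters h_0,…,h_{m−1} and column letters v_0,…,v_{m−1}. A *cell* (x,y) is *below* (x′,y′) if x < x′ and y < y′. For a nonempty sequence of cells (x_1,y_1),…,(x_q,y_q), each below the next, we call

(h_{y_1} v_{x_1})^k (h_{y_2} v_{x_2})^k … (h_{y_q} v_{x_q})^k

a *k-staircase*. The exponent denotes repetition.

**Lemma 2.** A sequence w that contains every k-staircase as a subsequence has length at least km².

**Proof.** Treat the cells by increasing x + y. For the cell (x,y), select the leftmost occurrence of (h_y v_x)^k that lies after all the positions selected for cells below it.

This occurrence exists. By induction, the last position selected for any cell is the end of the leftmost occurrence of some staircase finishing at that cell. If there are cells below (x,y), apply this to the one whose last position is greatest, and extend its staircase by (x,y). The sequence w contains the extended staircase. If there are none, use the staircase of the single cell (x,y).

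Each cell now has k disjoint pairs of positions P < Q, with h_y at P and v_x at Q. Pairs that share P belong to the same row and to distinct columns. Pairs that share Q belong to the same column and to distinct rows.

We claim that every pair (P,Q) has either the greatest x among the pairs sharing P, or the least y among those sharing Q. Otherwise, let (x,y) be its cell. Then P is also selected for a cell (x′,y) with x′ > x, and Q for a cell (x,y′) with y′ < y. But (x,y′) is below (x′,y), which forces Q < P, a contradiction.

Charge the pair to P in the first case and to Q otherwise. No position is charged twice, and there are km² pairs. Q.E.D.

**Two resources**

**Theorem 6.** For all L ≥ 2, n ≥ 2 and k ≥ 1, some network with at most n nodes and all μ_j ≤ k has π(G) ≥ k⌊n/2⌋².

**Proof.** Put m = ⌊n/2⌋, I_x = [2kx, 2kx + 2k − 1] and I = [0, 2km − 1]. The node h_y has windows I × I_y, and the node v_x has windows I_x × I. Join every h_y and every v_x in both directions, with consumption (1,1). Any further resources have zero consumption and window [0,0].

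Two visits to a node differ by at least 2 in each of the first two resources. One of these two windows contains only 2k values, so μ_j ≤ k.

Every k-staircase is feasible: in the cell (x,y), use the vectors (2kx + i, 2ky + i) for i = 0,…,2k − 1. Apply Theorem 1 and Lemma 2. Q.E.D.

**One resource**

In the next two constructions, each row and column letter is represented by B nodes, called its *copies*. An arc to or from a letter stands for arcs to or from all its copies. Durations are 1 unless specified.

**Theorem 7.** For 1 ≤ k ≤ n/6, some one-resource network with at most n nodes and all μ_j ≤ k has π(G) = Ω(n^{3/2}k^{1/2}).

**Proof.** All copies have the window [0, 4mk − 2]. For t = 0,…,k − 1, *period t* is the interval [4mt, 4mt + 4m − 1].

For each period t and cell (x,y), create two *crossing* nodes e and f, with arcs

h_y → e → v_x and v_x → f → h_y.

Their window is the single time 4mt + 2(x+y) + 1. For each t < k − 1, create a *relay* node at the single time 4mt + 4m − 1, with arcs from all columns and to all rows.

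A feasible path visits each crossing or relay at most once. Between two visits to copies within one period, it meets only copies and crossings of that period. Successive crossings have strictly increasing x + y. Passing through a column therefore increases y, and passing through a row increases x. No row or column is visited twice in one period, so μ_j ≤ k.

Within a period, any 1-staircase can be followed. Go from h_{y_1} to v_{x_1} through the node e of (x_1,y_1), then to h_{y_2} through the node f of (x_1,y_2), and so on. With the relays, any k such staircases can be followed in succession.

Fix one of the B copy numbers, and keep only the copies with this number in a complete order. The resulting sequence contains every concatenation of k 1-staircases. Remove its shortest prefix containing all 1-staircases. Some staircase has its leftmost occurrence ending exactly where this prefix ends. The remainder therefore contains every concatenation of k − 1 of them. Repeating this and applying Lemma 2 gives length at least km². Summing over the copy numbers, π(G) ≥ Bkm².

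There are at most 2mB + 3km² nodes. Take m = ⌊√(n/(6k))⌋ and B = ⌊n/(4m)⌋. Then there are at most n nodes, and Bkm² ≥ nkm/8 = Ω(n^{3/2}k^{1/2}). Q.E.D.

**One resource without wastage**

**Theorem 8.** For n ≥ 8 and k ≥ 1, some one-resource network without wastage, with at most n nodes and all μ_j ≤ k, has π(G) = Ω(n^{3/2}k).

**Proof.** All copies have the window [0, (4k+3)m²]. Give the cell (x,y) the starting time θ = (4k+3)(mx + y) and the following nodes:

- an entry, with window {θ} and an arc to h_y;
- a node e, with window [θ+2, θ+4k−2] and arcs h_y → e → v_x;
- if k > 1, a node f, with window [θ+4, θ+4k−4] and arcs v_x → f → h_y;
- an exit, with window {θ+4k} and an arc from v_x.

When a cell is below another, join the exit of the first to the entry of the second. The duration of this arc is the difference between their times.

Passing through a copy takes exactly 2 units, while the windows of different cells are at least 3 units apart. A path can therefore change cells only by an arc from an exit to an entry, which increases both x and y. So each copy is visited within at most one cell.

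Within a cell, the visits to h_y fall in [θ+1, θ+4k−3] and those to v_x in [θ+3, θ+4k−1]. Visits to the same node are at least 4 units apart. Hence μ_j ≤ k for every node.

Every k-staircase can be followed using any fixed copy number. Lemma 2 gives π(G) ≥ Bkm². There are at most 2mB + 4m² nodes. Take m = ⌊√(n/8)⌋ and B = ⌊n/(4m)⌋. Q.E.D.

For k = n, this gives Ω(n^{5/2}) pullings, whereas O(n² log n log log n) always suffice with wastage. Here k is measured in each model on its own feasible paths. This gives one precise sense to the remark in [DESR 86] that the model without wastage is the harder one.

**A common window**

The last construction uses a standard example for the feedback vertex set problem (compare [SEYM 95]).

**Theorem 9.** For all sufficiently large n and all k ≥ 1, some one-resource network with a common window, at most n nodes and all μ_j ≤ k has π(G) = Ω(nk log n).

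**Proof.** On n nodes, include each arc independently with probability 50/n. With probability at least 1 − 3^n e^{−2n}, there is an arc from S to S′ for all disjoint sets S and S′ of at least n/5 nodes each.

Put g = ⌊log n / (2 log 50)⌋. The expected number of circuits with at most g arcs is at most Σ_{i≤g} 50^i ≤ 2√n. For large n, some outcome therefore has the first property and at most n/10 such circuits. Delete one node from each of them to obtain G.

An acyclic set of nodes has fewer than 2⌈n/5⌉ ≤ n/2 elements, since no arc goes from the second half of a topological order to the first. At least 2n/5 nodes are thus needed to meet the circuits of G.

Use unit durations and the window [0,kg]. Then μ_j ≤ k, because k + 1 visits take at least k(g+1) units. For each of the kg values of t, the slots ⟨j,t⟩ span a copy of G in D. These copies are disjoint, so Theorem 2 gives π(G) ≥ 2nkg/5. Q.E.D.

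When k > n/6, we have n^{3/2}k^{1/2} = O(nk). Theorems 7 and 9 therefore give the lower bound in the second row of the table for every k.

## 8. AN EXAMPLE FOR THE LEXICOGRAPHIC ORDER

The worked example of [DESR 86] always treats the smallest uncertain label and explores its whole zone. This rule can be exponentially far from π(G).

With one resource, let f_j be the first unsettled time at j, or ∞ if there is none. The rule selects a node of least f_j. It replaces f_j by max{a_j, min_i (f_i + d_ij)}, or by ∞ if this exceeds b_j.

Take nodes x_0,…,x_q and y_1,…,y_q. The arcs (x_{i−1},x_i) and (y_i,x_i) have duration 1. The arc (x_{i−1},y_i) has duration δ_i = 2·4^{q−i}. Define

S(x_0) = {0}, S(y_i) = S(x_{i−1}) + δ_i, S(x_i) = S(x_{i−1}) + {1, δ_i + 1},

and give each node j the window [min S(j), max S(j)]. Distinct elements of S(x_{i−1}) are at least 4δ_i apart, so |S(x_q)| = 2^q.

We check by induction on the pullings that f_j runs through all of S(j). The selected values never decrease. So when a value t is selected, each node i with t ∉ S(i) has f_i equal to the first element of S(i) after t. Let s ∈ S(x_{i−1}), and let s⁺ be the next element of this set, or ∞.

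- Pulling x_i at s + 1 raises its value to s + δ_i + 1.
- Pulling y_i at s + δ_i raises its value to s⁺ + δ_i.
- Pulling x_i at s + δ_i + 1 raises its value to s⁺ + 1.

In each case the new value is the next element of the node's set. Node x_q is therefore pulled 2^q times. Yet the network is acyclic, and π(G) = 2q + 1.

## 9. CONCLUSION

Windows that forbid all repetitions do not make a network behave as an acyclic one. With wastage permitted, the worst-case exponent of the number of pullings is 1 for common windows and fixed L, 3/2 for arbitrary windows on one resource, and 2 for arbitrary windows on two or more. For one resource, an order meeting the upper bound can be constructed in pseudo-polynomial time and used for all costs.

Two gaps remain. For one resource and k = 1, our bounds differ by a factor O(log n log log n). Without wastage, we have only placed the worst case between n^{3/2}k and n²k.
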